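# On a Qualification-Free Optimality Criterion for Analytic SIP Problems with Convex Constraint Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a continuous convex function on a Banach space under inequalities $f(x,t)\le0$, $t\in T$, where $T\subset\mathbb R^m$ is compact and subanalytic and $f$ is real analytic. We prove that a nonempty convex feasible set of such a problem has a closed affine hull and relative interior points. If each single inequality defines a convex set, we obtain an optimality criterion that needs no constraint qualification and no convexity of $f$. Its multipliers are attached to analytic arcs in $T$ and act on derivatives of finite order. They form a measure, which can be supported on at most $r$ arcs when the feasible set has finite dimension $r$. This extends the criterion of Kostyukova, Tchemisova and Yermalinskaya for convex constraints in $\mathbb R^n$ indexed by a segment. If only the feasible set is convex, the condition remains sufficient but may fail to be necessary.

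**Key words:** Semi-Infinite Programming (SIP), Banach space, analytic constraints, immobility order, relative interior, optimality criterion

## 1 Introduction

Kostyukova, Tchemisova and Yermalinskaya [12, Theorems 2.1 and 4.3] gave an optimality criterion for convex problems of Semi-Infinite Programming (SIP) that may violate the Slater condition. Their decision variable lies in $\mathbb R^n$, their index set is a segment, and their constraint function is analytic and convex in the decision variable. At an immobile point, that is, an index active for all feasible solutions, they replace the constraint by a suitable derivative in the index. The multiplier rule is then written along a linear subspace. The approach was carried over to boxes [10], to polyhedra with faithfully convex constraints [9], and to index sets given by finitely many inequalities [11], always for convex constraints in $\mathbb R^n$.

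In infinite dimensions a convex set may have no relative interior, and dimension no longer bounds the length of a reduction procedure. Exact multiplier rules are known under constraint qualifications [15] and for convex constraint maps with finite-dimensional range [3]. For general families of constraints, qualification-free conditions involve limits or approximate subgradients [4, 8]. For finitely many nonconvex constraints describing a convex set in $\mathbb R^n$, Lasserre [13] justified the Karush–Kuhn–Tucker conditions under the Slater condition and nonvanishing of the active gradients.

We extend the criterion of [12] in three directions at once, keeping analyticity:

- the decision variable belongs to an arbitrary Banach space;
- the index set is any compact subanalytic set, with no restriction on the immobile points or their orders;
- convexity of the constraint function is replaced by convexity of the sets that the single inequalities define.

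The constraint map may have infinite-dimensional range, and the active gradients may vanish. For example, the result covers $L^2$ boundary control of a harmonic function in a ball, with analytic bounds on the state on a compact subanalytic subset of the open ball. We also prove that convexity of the feasible set alone guarantees relative interior points. To our knowledge, both results are new in infinite dimensions even for linear constraints.

The tools from analytic geometry are classical. Elimination by the theorems of Weierstrass and Tarski goes back to Łojasiewicz (see [1, 5]). The parity argument in Lemma 3.2 is close to the one by which Ghomi and Howard [7] show that convex analytic hypersurfaces are $C^1$.

Section 2 introduces the problem and the immobility orders of arcs. Section 3 establishes the properties of the feasible set. Section 4 contains the criterion (Theorem 4.2), its form for convex constraints, and examples. Section 5 concludes.

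## 2 Immobility along arcs

### 2.1 Analytic SIP problem: statement and notation

Let $E$ be a real Banach space and let $\Omega\subset E$ be open and convex. We study the problem

$$c(x)\longrightarrow\min,\qquad\text{s.t.}\quad x\in\Omega,\quad f(x,t)\le0,\ \ t\in T,\tag{2.1}$$

and keep the name SIP when $\dim E=\infty$. The function $c:\Omega\to\mathbb R$ is convex and continuous. The set $T\subset\mathbb R^m$ is compact and subanalytic. This includes finite unions of compact sets given by finitely many analytic inequalities.

The function $f$ is analytic on a neighborhood of $\Omega\times T$: near each point it is the sum of a uniformly convergent series of continuous homogeneous polynomials. Several constraint functions can be merged into one by placing their index sets apart.

Put
$$X_t=\{x\in\Omega: f(x,t)\le0\},\qquad X=\bigcap_{t\in T}X_t .$$
The following assumption is in force throughout.

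**Assumption 2.1** *The feasible set $X$ is nonempty and convex.*

Let $L$ be the closure of $\operatorname{aff}X$, let $L_0=L-L$, and let $\Omega_L=\Omega\cap L$. We write $\operatorname{ri}X$ for the interior of $X$ in $L$.

**Lemma 2.1** *Let $U$ be a convex open subset of $L$ that meets $X$. A function $\psi$ that is analytic on $U$ and vanishes on $X\cap U$ vanishes on $U$.*

**Proof.** Take $z\in X\cap U$ and $x\in U\cap\operatorname{aff}X$. Then $x$ lies in the affine hull $F$ of $z$ and finitely many points of $X$. The convex set $X\cap F$ spans the finite-dimensional space $F$, so $X\cap F\cap U$ contains a nonempty open subset of $F$. Hence $\psi=0$ on $U\cap F$, and $\psi(x)=0$. Such points $x$ are dense in $U$. ■

### 2.2 Arcs, immobility orders and normals

An *arc* is an analytic map $\gamma:(-\varepsilon,\varepsilon)\to\mathbb R^m$ with values in $T$. Constant arcs are allowed. Put
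$$f^{(s)}(x,\gamma)=\frac{d^s}{d\tau^s}f(x,\gamma(\tau))\Big|_{\tau=0}.$$
The next definition transfers the immobility order of [12] from points to arcs.

**Definition 2.1** *The immobility order $q(\gamma)$ is the supremum of the integers $q\ge-1$ such that $f^{(s)}(x,\gamma)=0$ for all $x\in X$ and $0\le s\le q$. We denote by $\Gamma$ the set of arcs of finite order, and put $g_\gamma=f^{(q(\gamma)+1)}(\cdot,\gamma)$ for $\gamma\in\Gamma$.*

By Lemma 2.1, the derivatives of order at most $q=q(\gamma)$ vanish on $\Omega_L$. Hence

$$g_\gamma(x)=(q+1)!\lim_{\tau\to+0}\frac{f(x,\gamma(\tau))}{\tau^{q+1}},\qquad x\in\Omega_L.\tag{2.2}$$

Thus $g_\gamma$ is analytic, nonpositive on $X$, and not identically zero on $X$.

Fix $x^0\in X$. An arc $\gamma\in\Gamma$ is *active* if $g_\gamma(x^0)=0$. For an active arc, let $P_\gamma$ be the first nonzero homogeneous term in the Taylor series of $d\mapsto g_\gamma(x^0+d)$, $d\in L_0$. Let $k(\gamma)\ge1$ be its degree. The arc is *degenerate* if $k(\gamma)\ge2$.

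**Definition 2.2** *A nonzero functional $v\in L_0^*$ is a normal of an active arc $\gamma$ if $P_\gamma(d)\,v(d)\ge0$ for all $d\in L_0$.*

For a nondegenerate arc, the restriction of $\nabla g_\gamma(x^0)$ to $L_0$ is a normal. In general, a normal is a linear factor of $P_\gamma$ across which $P_\gamma$ changes sign.

**Assumption 2.2** *For every degenerate active arc $\gamma$, the sets $X_t$ are convex for all $t\in T$ near $\gamma(0)$.*

This assumption holds at every feasible point if all the sets $X_t$ are convex, in particular if $f$ is convex or quasiconvex in $x$. It also holds if no active arc is degenerate, which is the counterpart of the gradient condition in [13].

### 2.3 Known results used in the proofs

All manifolds and maps in this list are real analytic.

**(A)** [1, Theorem 0.1] A compact subanalytic set is the image of a compact manifold under an analytic map.

**(B)** [1, Corollary 4.9] Let $h_0$ be analytic on a compact manifold $M_0$ and not identically zero on any component. Then there are a compact manifold $M$ and a surjective analytic map $\sigma:M\to M_0$ with the following property. In suitable coordinates centered at any point of $M$, the function $h_0\circ\sigma$ is a monomial times a nonvanishing analytic function.

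**(C)** [6] The ring of analytic functions on a compact manifold is Noetherian.

**(D)** (Weierstrass preparation with a Banach parameter; see [16].) Let $\psi(y,\tau)$ be analytic near $(y^0,0)$, where $y$ is a Banach space variable and $\tau\in\mathbb R$. Suppose that the germ of $\psi(y^0,\cdot)$ is nonzero. Then locally $\psi=\eta R$, where $\eta$ is analytic and nonvanishing, and $R$ is a monic polynomial in $\tau$ with coefficients analytic in $y$. The real case follows from the complex one by complexification and uniqueness of the factors.

**(E)** (Tarski–Seidenberg; see [2].) Projections of semialgebraic sets are semialgebraic.

## 3 Properties of the feasible set

### 3.1 Existence of relative interior points

**Proposition 3.1** *Let $U$ be an open subset of $L$ that meets $X$, and let $Q\subset\mathbb R^\ell$ be a compact cube. Let $\psi_1,\dots,\psi_J$ be analytic near $U\times Q$ in $L\times\mathbb R^\ell$. Then there is an open set $U'\subset U$ that meets $X$ and on which the set of sign vectors*
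$$\{(\operatorname{sign}\psi_1(x,t),\dots,\operatorname{sign}\psi_J(x,t)):\ t\in Q\}$$
*does not depend on $x$.*

**Proof.** We use induction on $\ell$. Shrink $U$ to a ball centered in $X$ so that the functions are analytic on $U\times Q^+$, where $Q^+\supset Q$ is an open cube. Add to the list the affine functions whose nonnegativity defines $Q$. Discard the functions that vanish identically.

For each $i$ choose $t_i\in Q^+$ with $\psi_i(\cdot,t_i)\not\equiv0$. The product of the functions $\psi_i(\cdot,t_i)$ is not identically zero on $U$. By Lemma 2.1 it is nonzero at some $z\in X\cap U$. Thus $\psi_i(z,\cdot)\not\equiv0$ for every $i$. If $\ell=0$, a small neighborhood of $z$ serves as $U'$.

Let $\ell\ge1$ and $t^0\in Q$. The germs of $\psi_i(z,\cdot)$ at $t^0$ are nonzero. Choose affine coordinates $(t',\tau)$ centered at $t^0$ such that none of these germs vanishes on the $\tau$-axis. By (D), $\psi_i=\eta_iR_i$ near a set
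$$U_0\times Q'\times[-\delta,\delta]\subset U\times Q^+ .$$
Here $U_0$ is a neighborhood of $z$, $Q'$ is a compact cube centered at the origin, and each $\eta_i$ has constant sign.

By (E), the set of sign vectors of $(R_i)_i$ on $[-\delta,\delta]$ is determined by the signs of finitely many polynomials in the coefficients of the $R_i$. These are functions $\chi_j(x,t')$, analytic near $U_0\times Q'$. So, for $x\in U_0$, the sign vectors of $(\psi_i(x,\cdot))_i$ on the box $Q'\times[-\delta,\delta]$ are determined by the set of sign vectors of $(\chi_j(x,\cdot))_j$ on $Q'$.

Finitely many such boxes cover $Q$. Start from the intersection of their sets $U_0$, which contains $z$, and apply the induction hypothesis to the boxes one after another. We obtain an open set $U'$ that meets $X$ and on which the set of sign vectors of each box is constant. The sign vectors attained on $Q$ are those attained on some box for which the entries of the added affine functions are nonnegative. Hence their set is constant on $U'$. ■

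**Theorem 3.1** *Under Assumption 2.1, $\operatorname{ri}X\ne\emptyset$ and $\operatorname{aff}X$ is closed.*

**Proof.** By (A), $T=\pi_0(M_0)$ with $M_0$ compact. Cover $M_0$ by finitely many compact coordinate cubes. Starting with $U=\Omega_L$, apply Proposition 3.1 to $f(x,\pi_0(\cdot))$ on each cube in turn. We obtain an open set $U'\subset\Omega_L$ that meets $X$ and on which the signs attained by $f(x,\cdot)$ on $T$ do not depend on $x$. At a point of $X$ the positive sign is not attained. Hence $U'\subset X$, and $L=\operatorname{aff}U'\subset\operatorname{aff}X$. ■

### 3.2 Compactness of the family of functions $g_\gamma$

We next show that, up to positive factors, the functions $g_\gamma$ form a compact family that describes $X$ inside $L$.

**Theorem 3.2** *Under Assumption 2.1 there exist*

- *a compact analytic manifold $M$, possibly empty, and an analytic map $\pi:M\to T$;*
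- *an analytic function $h\ge0$ on $M$ that is positive on a dense set;*
- *points $x_1,\dots,x_p\in X$, $p\ge1$, and an integer $N$;*
- *a function $g$ on $\Omega_L\times M$, continuous together with its derivative in $x$,*

*with the following properties.*

1. *On $\Omega_L\times M$ we have $f(x,\pi(u))=h(u)g(x,u)$. If $t\in T\setminus\pi(M)$, then $f(\cdot,t)=0$ on $\Omega_L$. Moreover,*
$$\sum_{i=1}^pg(x_i,u)=-1\ \ (u\in M),\qquad X=\{x\in\Omega_L: g(x,u)\le0,\ u\in M\}.\tag{3.1}$$
2. *For every $u\in M$ there is $\gamma\in\Gamma$ with $\gamma(0)=\pi(u)$ and $q(\gamma)\le N$ such that $g_\gamma$ is a positive multiple of $g(\cdot,u)$ on $\Omega_L$.*
3. *For every $\gamma\in\Gamma$ there is $u\in M$ such that $g_\gamma$ is a positive multiple of $g(\cdot,u)$ on $\Omega_L$.*

**Proof.** Write $T=\pi_0(M_0)$ as in (A). Remove from $M_0$ the components on which $f(x,\pi_0(\cdot))\equiv0$ for all $x\in X$. If $t$ lies in the image of a removed component, then $f(\cdot,t)=0$ on $\Omega_L$ by Lemma 2.1.

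By (C), the ideal generated by the functions $f(x,\pi_0(\cdot))$, $x\in X$, is generated by finitely many of them, say those with $x=x_1,\dots,x_p$. These generators are nonpositive. Therefore the function
$$h_0=-\sum_{i=1}^pf(x_i,\pi_0(\cdot))\ge0$$
satisfies $|f(x,\pi_0(\cdot))|\le C_xh_0$ for each $x\in X$, with some constant $C_x$. In particular, $h_0$ vanishes identically on no remaining component. Apply (B) and put
$$\pi=\pi_0\circ\sigma,\qquad h=h_0\circ\sigma,\qquad F(x,u)=f(x,\pi(u)).$$

*Property 1.* In a coordinate cube centered at any given $u^0\in M$ we have $h=\eta(u)u^a$ with a multi-index $a$. Since $h\ge0$, the $a_i$ are even and $\eta>0$. For $x\in X$, the bound $|F(x,\cdot)|\le C_xh$ gives

$$\frac{\partial^sF}{\partial u_i^s}(x,u)=0\quad\text{whenever } u_i=0,\ \ 0\le s<a_i.\tag{3.2}$$

For fixed $u$, the left side is analytic in $x$. By Lemma 2.1, (3.2) holds for all $x\in\Omega_L$. Taylor's formula with integral remainder, applied in each variable $u_i$ in turn, gives

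$$F(x,u)=u^a\int_{[0,1]^\ell}(\partial_u^aF)(x,\theta_1u_1,\dots,\theta_\ell u_\ell)\,d\nu_a(\theta).\tag{3.3}$$

Here $\ell$ is the dimension of the cube, and $\nu_a$ is a finite measure depending only on $a$.

Define $g$ as this integral divided by $\eta(u)$. It is continuous together with its derivative in $x$. The local definitions agree, because each equals $F/h$ on the dense set $\{h>0\}$. Both relations in (3.1) follow from this density and from the vanishing of $f(\cdot,t)$ for $t\notin\pi(M)$.

*Property 2.* In the same coordinates take $\gamma(\tau)=\pi(\tau,\dots,\tau)$. For $x\in\Omega_L$,
$$f(x,\gamma(\tau))=\tau^{|a|}\big(\eta(0)g(x,u^0)+o(1)\big).$$
By (3.1), $g(\cdot,u^0)$ does not vanish identically on $X$. Hence $q(\gamma)=|a|-1$ and $g_\gamma=|a|!\,\eta(0)g(\cdot,u^0)$ on $\Omega_L$. The number $|a|$ is the order of vanishing of $h$ at $u^0$. This order is upper semicontinuous, so it is bounded on $M$.

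*Property 3.* Let $\gamma\in\Gamma$ and $q=q(\gamma)$. For small $\tau>0$ the function $f(\cdot,\gamma(\tau))$ is not identically zero on $X$, so $\gamma(\tau)\in\pi(M)$. Choose $\tau_j\to+0$ and $u_j\to u$ with $\pi(u_j)=\gamma(\tau_j)$. Then
$$\tau_j^{-q-1}f(x,\gamma(\tau_j))=\tau_j^{-q-1}h(u_j)\,g(x,u_j),\qquad x\in\Omega_L.$$
Sum over $x=x_1,\dots,x_p$. By (2.2) and (3.1), the numbers $\tau_j^{-q-1}h(u_j)$ have a finite limit $\lambda\ge0$. Thus $g_\gamma=(q+1)!\,\lambda\,g(\cdot,u)$ on $\Omega_L$. Finally, $\lambda>0$ because $g_\gamma\not\equiv0$ on $X$. ■

### 3.3 Normals and stable directions

Fix $x^0\in X$ and, using Theorem 3.1, a point $\tilde x\in\operatorname{ri}X$. A nonzero polynomial cannot vanish on a nonempty open set. Hence, for a normal $v$ of an active arc $\gamma$,

$$P_\gamma\le0\text{ on an open set }D\subset L_0\quad\Longrightarrow\quad v\le0\text{ on }D.\tag{3.4}$$

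Indeed, $P_\gamma$ vanishes on the open set $D\cap\{v>0\}$.

**Lemma 3.1** *Let $\gamma$ be active. Then $P_\gamma\le0$ on $X-x^0$. If $v$ is a normal of $\gamma$, then it is unique up to a positive factor, $v\le0$ on $X-x^0$, and $v(x^0-\tilde x)>0$.*

**Proof.** For $x\in X$ and $s\in[0,1]$ we have $g_\gamma(x^0+s(x-x^0))\le0$. Letting $s\to+0$ gives $P_\gamma(x-x^0)\le0$. By (3.4), $v\le0$ on the open set $\operatorname{ri}X-x^0$, which is dense in $X-x^0$. Since $v\neq0$, the inequality is strict on this open set. Any other normal is nonpositive on $\{v<0\}$, again by (3.4), and so is a positive multiple of $v$. ■

Denote by $V(x^0)$ the set of normals of all active arcs, scaled so that $v(x^0-\tilde x)=1$. If $X$ contains the ball in $L$ of radius $\rho$ about $\tilde x$, then Lemma 3.1 gives

$$\|v\|\le1/\rho,\qquad v\in V(x^0).\tag{3.5}$$

Theorem 3.2 allows us to apply the notions of Section 2.2 to points $u\in M$, with $g(\cdot,u)$ in place of $g_\gamma$. Let $A$ be the set of active $u\in M$ that have a normal, and let $v_u$ be the scaled normal. By Properties 2 and 3,
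$$V(x^0)=\{v_u:u\in A\}.$$

Call $d\in L_0$ *stable at* $u\in M$ if there are $\varepsilon>0$ and an open neighborhood $W$ of $u$ such that
$$x^0+sd'\in\Omega,\qquad g(x^0+sd',w)\le0$$
for all $s\in[0,\varepsilon]$, all $w\in W$, and all $d'\in L_0$ with $\|d'-d\|<\varepsilon$.

The directions stable at $u$ form an open set, and a direction stable at $u$ is stable at all nearby points. If $u$ is active, then $P_u\le0$ on this open set. By (3.4),

$$u\in A,\ \ d\text{ stable at }u\quad\Longrightarrow\quad v_u(d)\le0.\tag{3.6}$$

**Lemma 3.2** *Suppose that Assumption 2.2 holds at $x^0$. If $u\in M\setminus A$, then every direction is stable at $u$. If $u\in A$, then every $d$ with $v_u(d)<0$ is stable at $u$.*

**Proof.** If $g(x^0,u)<0$, the claim follows from continuity.

Let $u$ be active and nondegenerate. Then $u\in A$, and $v_u$ is a positive multiple of $\nabla_xg(x^0,u)$. If $v_u(d)<0$, then $\nabla_xg(x,w)d'<0$ for $(x,w,d')$ near $(x^0,u,d)$. Since $g(x^0,w)\le0$, the mean value theorem shows that $d$ is stable.

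Let $u$ be active and degenerate. Put $P=P_u$ and $K=\operatorname{conv}\{d:P(d)<0\}$. This is an open convex cone. It is nonempty, because $P\not\equiv0$ and $P\le0$ on the open set $\operatorname{ri}X-x^0$.

We claim that every $d\in K$ is stable at $u$. Write $d$ as a convex combination of vectors $d_i$ with $P(d_i)<0$. Choose $s_0>0$ such that $x^0+s_0d_i\in\Omega$ and $g(x^0+s_0d_i,u)<0$ for all $i$. By continuity and Assumption 2.2, there are $\varepsilon>0$ and an open neighborhood $W$ of $u$ such that $X_{\pi(w)}$ is convex for $w\in W$ and
$$g(x^0+s_0(d_i+e),w)<0\qquad\text{for all } i,\ \ w\in W,\ \ e\in L_0,\ \|e\|<\varepsilon .$$
If $w\in W$ and $h(w)>0$, then the set $\{x\in\Omega_L:g(x,w)\le0\}$ equals $L\cap X_{\pi(w)}$ and is convex. It contains $x^0$ and the points $x^0+s_0(d_i+e)$. Hence
$$g(x^0+s(d+e),w)\le0,\qquad s\in[0,s_0].$$
Such $w$ are dense in $W$, so the inequality holds for all $w\in W$. This proves the claim. In particular, $P\le0$ on $K$.

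If the degree of $P$ is even, then $K=-K$. Hence $0\in K$ and $K=L_0$. All directions are stable, and $u\notin A$ by (3.6).

If the degree is odd, then $P$ takes positive values, so $K\ne L_0$ and $0\notin K$. By the Hahn–Banach theorem there is $v\in L_0^*$ with $v<0$ on $K$. Thus $P(d)<0$ implies $v(d)<0$. By oddness, $P(d)>0$ implies $v(d)>0$. So $v$ is a normal and $u\in A$.

On the half-space $\{v<0\}$ we have $P\le0$, with strict inequality on a dense subset. The open convex set $K$ is therefore dense in this half-space and must coincide with it. ■

## 4 Optimality conditions

Let $\partial c(x^0)\subset E^*$ be the subdifferential of $c$, and give $V(x^0)$ the weak* topology. We consider the following condition: there exist $\xi\in\partial c(x^0)$ and a finite nonnegative Borel measure $\mu$ on $V(x^0)$ such that

$$\xi(d)+\int_{V(x^0)}v(d)\,d\mu(v)=0\qquad\text{for all }d\in L_0.\tag{4.1}$$

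The set $V(x^0)$ consists of the normals of arcs themselves. No closure is taken.

### 4.1 Sufficient optimality condition

**Theorem 4.1** *Under Assumption 2.1, a feasible point $x^0$ that satisfies (4.1) is optimal in (2.1).*

**Proof.** For $x\in X$, Lemma 3.1 gives
$$c(x)-c(x^0)\ge\xi(x-x^0)=-\int v(x-x^0)\,d\mu(v)\ge0.\qquad ■$$

### 4.2 Necessary and sufficient optimality condition

**Theorem 4.2** *[Optimality criterion] Suppose that Assumption 2.1 holds and that Assumption 2.2 holds at $x^0\in X$. Both are satisfied if all the sets $X_t$ are convex. Then $V(x^0)$ is weak\* compact, and $x^0$ is optimal in (2.1) if and only if condition (4.1) holds. Moreover:*

1. *Every element of $V(x^0)$ is a normal of an arc with $q(\gamma)\le N$, where $N$ depends neither on $x^0$ nor on $c$.*
2. *If $r=\dim X<\infty$, then $\mu$ can be supported on at most $r$ points.*
3. *If $T$ is a segment and $f(x^0,\cdot)\not\equiv0$, then $V(x^0)$ is finite, whatever the dimension of $E$.*

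**Proof.** Write $V=V(x^0)$.

*Compactness.* Take a net $v_{u_\alpha}$ with $u_\alpha\in A$. By compactness of $M$ and by (3.5), we may pass to a subnet such that $u_\alpha\to u$ and $v_{u_\alpha}\to v$ weak\*. Then $v(x^0-\tilde x)=1$, so $v\ne0$.

A direction $d$ stable at $u$ is eventually stable at $u_\alpha$. By (3.6), $v(d)\le0$. Hence not all directions are stable at $u$. By Lemma 3.2, $u\in A$ and $v\le0$ on $\{v_u<0\}$. Thus $v$ is a positive multiple of $v_u$, and the scaling gives $v=v_u\in V$.

*The criterion.* Sufficiency is Theorem 4.1. Let $x^0$ be optimal, and let $d\in L_0$ satisfy $v(d)<0$ for all $v\in V$. By Lemma 3.2, $d$ is stable at every point of $M$. Since $M$ is compact, (3.1) gives $x^0+sd\in X$ for small $s>0$. Therefore

$$\max_{\xi\in\partial c(x^0)}\xi(d)=c'(x^0;d)\ge0.\tag{4.2}$$

Let $Z_1\subset L_0^*$ consist of the restrictions of the elements of $\partial c(x^0)$. Let $Z_2$ consist of the barycenters of the Radon probability measures on $V$. Both sets are convex and weak\* compact, and so is $Z=\operatorname{conv}(Z_1\cup Z_2)$.

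If $0\notin Z$, separation in the weak\* topology yields $d\in L_0$ on which all elements of $Z$ are negative. This contradicts (4.2). Hence $0\in Z$. If $V=\emptyset$, this is (4.1) with $\mu=0$. Otherwise,
$$\theta\,\xi|_{L_0}+(1-\theta)\int v\,d\nu(v)=0$$
for some $\theta\in[0,1]$, some $\xi\in\partial c(x^0)$ and some probability measure $\nu$. The integral takes the value $1$ at $x^0-\tilde x$, so $\theta>0$. Then (4.1) holds with $\mu=(1-\theta)\nu/\theta$.

*Statements 1–3.* Statement 1 follows from Theorem 3.2.

If $r<\infty$, then $V$ is a compact subset of an affine hyperplane in the $r$-dimensional space $L_0^*$. Hence $Z_2=\operatorname{conv}V$, and Carathéodory's theorem gives statement 2.

In the situation of statement 3, every active arc starts at one of the finitely many zeros $t$ of $f(x^0,\cdot)$. Let $s$ be the least integer such that $\partial_t^sf(\cdot,t)$ is not identically zero on $X$. It exists because $f(x^0,\cdot)\not\equiv0$. The lower derivatives vanish on $\Omega_L$ by Lemma 2.1.

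Substitute an arc $\gamma\in\Gamma$ with $\gamma(0)=t$ into the Taylor series of $f$ in $t$. This shows that $g_\gamma$ is a nonzero multiple of $\partial_t^sf(\cdot,t)$ on $\Omega_L$. The sign of the factor is fixed by the inequality $g_\gamma\le0$ on $X$. So each zero contributes at most one element to $V$. ■

### 4.3 The case of convex constraint function

For convex constraints the normals are gradients, and $L$ is given by the immobility equations. There is also a duality statement that does not require an optimal solution to exist.

**Theorem 4.3** *Let $X\neq\emptyset$, and let $f(\cdot,t)$ be convex for every $t\in T$.*

1. *No active arc is degenerate. Thus $V(x^0)$ consists of the scaled restrictions to $L_0$ of the gradients $\nabla g_\gamma(x^0)$ of the active arcs.*
2. *$\Omega_L=\{x\in\Omega: f^{(s)}(x,\gamma)=0\text{ for all arcs }\gamma\text{ and all integers }0\le s\le q(\gamma)\}$.*
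3. *If $\inf_Xc$ is finite, then there is a finite nonnegative measure $\mu$ on $M$ such that*
$$\inf_Xc=\inf_{x\in\Omega_L}\Big(c(x)+\int_Mg(x,u)\,d\mu(u)\Big).$$

**Proof.** By (2.2), each $g_\gamma$ is convex on $\Omega_L$. Let $\gamma$ be active, and choose $x\in X$ with $g_\gamma(x)<0$. Then $\nabla g_\gamma(x^0)(x-x^0)<0$, which proves statement 1.

By Theorem 3.2, each $g(\cdot,u)$ is convex as well. So (3.1) shows that the point $\bar x=\frac1p\sum_ix_i\in X$ satisfies $g(\bar x,\cdot)\le-1/p$.

In statement 2, the inclusion "$\subset$" follows from Lemma 2.1. Conversely, let $x$ satisfy the equations. Constant arcs give $f(x,t)=0$ for $t\in T\setminus\pi(M)$.

In a coordinate cube from the proof of Theorem 3.2, take a point $u$ with $u_i=0$, and let $e_i$ be the $i$-th coordinate vector. By (3.2), the arc $\tau\mapsto\pi(u+\tau e_i)$ has order at least $a_i-1$. Hence (3.2) and (3.3) hold for our point $x$ too. By compactness, $f(x,\pi(\cdot))\le Ch$ on $M$ for some constant $C$.

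Since $f(\bar x,\pi(\cdot))\le-h/p$, convexity shows that $(1-\theta)\bar x+\theta x\in X$ for small $\theta>0$. Thus $x\in L$.

For statement 3, the map $x\mapsto g(x,\cdot)$ from $\Omega_L$ to $C(M)$ is convex. Its value at $\bar x$ lies in the interior of the cone of nonpositive functions. Under these conditions the Lagrange duality theorem [14, Section 8.6] gives a nonnegative functional on $C(M)$, that is, a measure, for which the stated equality holds. ■

**Remark 4.1** *Let $E=\mathbb R^n$, let $T$ be a segment, and let $c$ and $f$ be as in [12], with $f$ analytic. Let the columns of $\Psi$ span $L_0$. By Theorems 4.2 and 4.3, condition (4.1) becomes*
$$\Psi'\Big(\nabla c(x^0)+\sum_j\mu_j\nabla g_j(x^0)\Big)=0,\qquad\mu_j\ge0,$$
*with at most $\dim X$ active functions $g_j=\partial_t^{\,q(t_j)+1}f(\cdot,t_j)$. Here $q(t_j)$ is the immobility order of the point $t_j$ in the sense of [12]. This is the criterion given by Theorems 2.1 and 4.3 of [12].*

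### 4.4 Examples

**Example 4.1** (Infinitely many arcs). Let $\Omega=E$ be the Hilbert space of square summable arrays $x=(x_{ij})_{i,j\ge0}$. Let $T=[-\frac12,\frac12]^2$ and
$$f(x,t)=t_1\sum_{i,j\ge0}x_{ij}t_1^it_2^j,\qquad w_x(t)=\sum_{i,j\ge0}x_{i+1,j}\,t_1^it_2^j,$$
$$c(x)=\tfrac12\|x\|^2-\int_{-1/2}^{1/2}w_x(0,s)\,ds.$$
The factor $t_1$ changes sign, so feasibility forces $x_{0j}=0$ for all $j$. These equations define $L=L_0$, which has infinite dimension and infinite codimension. On $L$ we have $f=t_1^2w_x$, so $X=\{x\in L:w_x\le0\text{ on }T\}$.

Take $x^0=0$, and take $\tilde x\in L$ with $w_{\tilde x}\equiv-1$. Then $V(0)$ consists of the functionals $d\mapsto w_d(t)$, $t\in T$. Those with $t=(0,s)$ come from the arcs $\gamma(\tau)=(\tau,s)$, which have order $1$. Condition (4.1) holds with the Lebesgue measure on this family of arcs, so $x^0$ is optimal.

Polynomials are dense in $C(T)$, so this measure is the only possible one. Hence finitely many arcs do not suffice. A classical multiplier measure $\lambda$ on $T$ does not exist, even along $L_0$. Indeed, $t_1^2\lambda$ would have to equal the Lebesgue measure on the segment $t_1=0$.

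**Example 4.2** (A degenerate arc). Let $\Omega=\mathbb R^2$, $T=[-1,1]$, $c(x)=x_2$, and
$$f(x,t)=t^2\big(x_1^4-(x_2+t^2)^3\big).$$
The function $f$ is not convex in $x$, but every $X_t$ is convex, and $X=\{x_2\ge|x_1|^{4/3}\}$. At $x^0=0$ only the immobile index $t=0$ is active.

For $\gamma(\tau)=\tau$ we have $q(\gamma)=1$ and $g_\gamma=2(x_1^4-x_2^3)$. The gradient of $g_\gamma$ vanishes at $x^0$, so the condition in Remark 4.1 fails. However, $P_\gamma(d)=-2d_2^3$ has the normal $v(d)=-d_2$. With $\tilde x=(0,1)$, condition (4.1) holds for the unit mass at $v$.

**Example 4.3** (The hypotheses are needed).

(a) *Assumption 2.2.* Let $\Omega=(-1,1)^2$, $T=[-1,1]$ and $f=x_2^3-(t-x_1)^2$. Then $X=\{x\in\Omega:x_2\le0\}$ is convex, and $x^0=0$ minimizes $c=-x_2$. Every active arc has $P_\gamma=-d_1^2$. Hence $V(0)=\emptyset$ and (4.1) fails.

(b) *Analyticity.* Let $\Omega=\mathbb R^2$, $T=[-1,1]$ and $f=-e^{-1/t^2}(x_1+t^2x_2)$, with $f(x,0)=0$. This function is $C^\infty$ and linear in $x$. We have $X=\{x_1\ge0,\ x_1+x_2\ge0\}$, and $x^0=(0,1)$ minimizes $c=x_1$. The only active index is $t=0$, and all arcs starting there have infinite order. Again (4.1) fails.

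(c) *Compactness.* For $E=\ell^2$, $T=\mathbb N$ and $f(x,k)=-x_k$, the feasible set is the positive cone. It spans $E$ and has no interior points, so Theorem 3.1 fails.

## 5 Conclusion

For analytic constraints with a compact subanalytic index set, a nonempty convex feasible set in a Banach space has relative interior points. If the single constraints define convex sets, or more generally if Assumption 2.2 holds, optimality is equivalent to the multiplier rule (4.1). Neither the Slater condition nor finite dimension is required.

Two limitations remain. The rule is written along $L_0$, as the rule of [12] is written in terms of $\Psi$, and we give no algorithm for computing $L_0$ or the arcs. Also, if only the feasible set is convex, the rule is sufficient but need not be necessary. Example 4.3(a) suggests that a criterion for that case should use indices that move with the decision variable.
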